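# CONVERGENCE OF ROW BY ROW METHODS TO THE SEMIDEFINITE OPTIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The row-by-row (RBR) method of Wen, Goldfarb, Ma and Scheinberg is known to solve a log-determinant barrier problem with a fixed parameter. We show that one cycle per parameter value suffices to solve the underlying semidefinite program (SDP). Consider a differentiable convex objective, entrywise bounds, a positive definite feasible starting point and a nonempty bounded solution set. Nonincreasing parameters $\sigma_k\to0$ give convergence to the optimal value for all such problems if and only if $\sum_k\sigma_k=\infty$. If the gradient is Lipschitz, a harmonic schedule gives an explicit $O(1/k)$ error bound, and no schedule has a better worst-case order. We also analyze the RBR method for the maxcut SDP relaxation that keeps the Schur complement at a fixed level $\nu\in(0,1/2]$. For every cost matrix and every feasible starting point, its error is $O(\nu^\beta)$ after $O(1/\nu)$ cycles, where $\beta\in(1/2,1]$ and the constants depend on the cost matrix. If the solution is unique and strictly complementary, then $\beta=1$.

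**Key words.** semidefinite programming, row by row method, block coordinate descent, logarithmic barrier, iteration complexity, maximum cut

**AMS subject classifications.** 90C22, 90C25, 90C51, 90C60

## 1. Introduction.

In this paper we study the RBR method [14, 15] for the problem

$$f^*:=\min\{f(X)\mid X\in\mathcal X\},\qquad \mathcal X:=\{X\in S^n\mid L\le X\le U,\ X\succeq0\},\tag{1.1}$$

where $f$ is convex and the entrywise bounds $L,U$ may be infinite. A step of the method optimizes one row and the matching column of $X$. A *cycle* does this for all $n$ rows. The convergence theorem of Wen, Goldfarb, Ma and Scheinberg [14, Theorem 3.4] concerns the barrier function

$$\psi_\sigma(X):=f(X)-\sigma\log\det X$$

with a fixed $\sigma>0$. It states that every limit point of the iterates minimizes $\psi_\sigma$ over $\mathcal X$.

That theorem gives no rate, and its limit is in general not a solution of (1.1). Simply dropping the barrier does not help, since the method can then stall [14, section 3]. Nor does the theorem cover the maxcut algorithm tested in [14], which fixes the Schur complement $\nu$ rather than $\sigma$. By [14, Lemma 3.2], a fixed $\nu$ corresponds to a barrier parameter that changes from row to row.

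We address these three points. Suppose that $f$ is differentiable, the starting point is feasible and positive definite, and the solution set is nonempty and bounded. Let cycle $k$ use $\sigma_k$, where $\sigma_1\ge\sigma_2\ge\cdots>0$.

- If $\sum\sigma_k=\infty$, the method solves the problem with parameter $\lim\sigma_k$, which may be zero (Theorem 3.2). Constant parameters recover the theorem of [14]. Every summable sequence fails on one fixed $2\times2$ problem.
- If $\nabla f$ is Lipschitz, cycle $k$ reduces the barrier error by the factor $(1+\sigma_k/H)^{-1}$, where $H$ is explicit and independent of $k$. A harmonic schedule gives $f(X^k)-f^*=O(1/k)$ (Theorem 3.3). Both orders are optimal for this method (Proposition 3.4).

For the maxcut algorithm with fixed $\nu$, Theorem 4.4 gives an error bound that tends to zero with $\nu$. It holds for every cost matrix and every feasible starting point, singular or not, with constants that depend on the cost matrix.

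The closest earlier results are the following. Waldspurger, d'Aspremont and Mallat [12, section 3.3] note that RBR converges linearly on a barrier version of a maxcut-type SDP, with a constant that they do not quantify. The case $\nu=0$, in factored form, is the Mixing method of Wang, Chang and Kolter [13]. They prove global optimality for a variant with a step size, for almost every cost matrix and almost every starting point. Erdogdu, Ozdaglar, Parrilo and Vanli [4] prove rates to stationary points and local linear rates for this factored iteration. Their global approximation guarantee requires additional Lanczos steps. For other methods, Lu [7] analyzes randomized block Newton steps on a fixed self-concordant function, and Curtis et al. [2] use unsummable barrier parameters in a single-loop gradient method for bound constraints.

As is usual for cyclic methods [1, 8], we compare the gradients at different steps of one cycle. Euclidean estimates are too weak for this purpose. Even where $\sigma I\preceq X\preceq I$, the Hessian of the barrier can have condition number $\sigma^{-2}$. We use the local metric of interior point theory [10] instead. Two further observations are needed. The overlap between rows contributes only a second-order error, and a cycle that makes little progress forces a bound on $\sigma X^{-1}$.

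### 1.1. Preliminaries.

We write $\langle A,B\rangle=Tr(A^\top B)$, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the spectral or Euclidean norm. The complement of $\{i\}$ in $\{1,\dots,n\}$ is $i^c$. For $X,Y\succ0$, the Bregman distance of $-\log\det$ is

$$\mathcal D(Y,X):=Tr(X^{-1}Y)-n-\log\det(X^{-1}Y).$$

**Lemma 1.1.** *Let $0\prec X,Y\preceq RI$ and $\mathcal D:=\mathcal D(Y,X)$. Then*

$$\|X-Y\|_F^2\le2R^2\mathcal D,\qquad \|X^{-1/2}(X-Y)\|_F^2\le4R\,\mathcal D.\tag{1.2}$$

*If $\mathcal D<1$, then $(1-\sqrt{\mathcal D})^2X\preceq Y\preceq(1+\sqrt{\mathcal D})^2X$.*

*Proof.* The first inequality holds because $-\log\det$ is $R^{-2}$-strongly convex on $\{0\prec X\preceq RI\}$. Let $z_j$ be the eigenvalues of $Z:=X^{-1/2}YX^{-1/2}$. Since $\log z\le2(\sqrt z-1)$,

$$\mathcal D=\sum_j(z_j-1-\log z_j)\ge\sum_j(\sqrt{z_j}-1)^2,$$

which gives the last assertion. From $X+Y\preceq2RI$ we obtain $I+Z\preceq2RX^{-1}$, that is, $X\preceq2R(I+Z)^{-1}$. Hence

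$$\|X^{-1/2}(X-Y)\|_F^2=Tr\big((I-Z)X(I-Z)\big)\le2R\sum_j\frac{(1-z_j)^2}{1+z_j}\le4R\sum_j(1-\sqrt{z_j})^2.\qquad\square$$

We also use Łojasiewicz's gradient inequality. The following form results from applying the local inequality on a finite cover of the set of minimizers.

**Theorem 1.2.** ([6]) *Let $F$ be a real analytic function with minimum value $F^*$ on a compact real analytic submanifold of a Euclidean space. There are $\epsilon_0,K>0$ and $\vartheta\in[1/2,1)$ such that $(F(V)-F^*)^\vartheta\le K\|\operatorname{grad}F(V)\|$ whenever $F(V)-F^*\le\epsilon_0$.*

Section 2 states the method with a decreasing parameter. Section 3 proves its convergence, shows that the results are sharp, and treats general linear constraints. Section 4 deals with the maxcut algorithm.

## 2. A RBR method with a decreasing barrier parameter.

The following is assumed in sections 2 and 3.

**Assumption 2.1.** *The function $f:S^n\to\mathbb R$ is convex and differentiable, $X^1\in\mathcal X$ is positive definite, and the solution set of (1.1) is nonempty and bounded.*

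The last condition is also needed when $\sigma$ is fixed. If it fails, $f$ is nonincreasing along a nonzero recession direction of $\mathcal X$, and $\psi_\sigma$ is unbounded below.

> **Algorithm 1: The RBR method with one cycle per barrier parameter**
>
> Choose $\sigma_1\ge\sigma_2\ge\cdots>0$.
>
> For $k=1,2,\dots$:
>
> 1. Set $X^{k,0}:=X^k$.
> 2. For $i=1,\dots,n$, let $X^{k,i}$ minimize $\psi_{\sigma_k}$ over all positive definite $X\in\mathcal X$ with $X_{i^c,i^c}=X^{k,i-1}_{i^c,i^c}$.
> 3. Set $X^{k+1}:=X^{k,n}$.

The subproblem in step 2 is (3.14) of [14]. Let $X(\sigma)$ be the minimizer of $\psi_\sigma$ over $\mathcal X$, and define

$$r_\sigma(X):=\psi_\sigma(X)-\psi_\sigma(X(\sigma)),\qquad r_0(X):=f(X)-f^*,\qquad\lambda:=\lambda_{\min}(X^1).$$

For $R>0$, define the shifted barrier function

$$\varphi_\sigma(X):=f(X)-f^*+\sigma(n\log R-\log\det X).$$

If $X\in\mathcal X$ and $0\prec X\preceq RI$, then $\varphi_\sigma(X)$ is nonnegative and nondecreasing in $\sigma$.

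**Lemma 2.2.** *All the minimizers above exist and are unique. There is an $R$, depending only on the problem, $X^1$ and $\sigma_1$, such that $X^{k,i}\preceq RI$ for all $k,i$ and $X(\sigma)\preceq RI$ for $0<\sigma\le\sigma_1$.*

*Proof.* By convexity and Assumption 2.1, $r_0(X)\ge a\|X\|-a'$ on $\mathcal X$ for some $a>0$ and $a'$. Hence the strictly convex function $\psi_\sigma$ has compact level sets in $\mathcal X$, which proves the first claim.

Choose $R\ge\max\{\|X^1\|,n\sigma_1/a\}$ so large that $aR-a'>r_0(X^1)+n\sigma_1\log(R/\lambda)$. If $X\in\mathcal X$, $\|X\|>R$ and $\sigma\le\sigma_1$, then

$$\varphi_\sigma(X)\ge a\|X\|-a'-n\sigma_1\log(\|X\|/R)\ge aR-a'>\varphi_{\sigma_1}(X^1).$$

A row step does not increase $\varphi_{\sigma_k}$, and lowering $\sigma$ does not increase $\varphi_\sigma(X)$ when $X\preceq RI$. By induction, all iterates satisfy $\varphi_{\sigma_k}(X^{k,i})\le\varphi_{\sigma_1}(X^1)$ and $X^{k,i}\preceq RI$. Finally, $\varphi_\sigma(X(\sigma))\le\varphi_\sigma(X^1)\le\varphi_{\sigma_1}(X^1)$, so $X(\sigma)\preceq RI$. □

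We fix any $R$ with the property in Lemma 2.2. For example, $R=\sum_iU_{i,i}$ will do if this sum is finite. We also fix any number

$$\Delta\ge f(X^1)-f^*+n\sigma_1\big(1+\log(R/\lambda)\big).\tag{2.1}$$

The monotonicity used in the proof and $\varphi_{\sigma_k}(X(\sigma_k))\ge0$ give

$$r_{\sigma_k}(X^{k,i})\le\varphi_{\sigma_k}(X^{k,i})\le\Delta.\tag{2.2}$$

**Lemma 2.3.** *For positive definite $X\in\mathcal X$, $\sigma>0$ and $\theta\in[0,1)$,*

$$r_0(X)\le2r_\sigma(X)+2n\sigma,\qquad r_{(1-\theta)\sigma}(X)\le(1+\theta)r_\sigma(X)+2n\theta\sigma.\tag{2.3}$$

*Proof.* Let $X^*$ solve (1.1). Since $(X+X^*)/2\succeq X/2$,

$$\psi_\sigma(X(\sigma))\le\tfrac12(f(X)+f^*)-\sigma\log\det X+n\sigma\log2,$$

which implies the first inequality. Since $\psi_{(1-\theta)\sigma}=(1-\theta)\psi_\sigma+\theta f$, we have $r_{(1-\theta)\sigma}\le(1-\theta)r_\sigma+\theta r_0$. The second inequality now follows from the first. □

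## 3. Convergence and complexity of Algorithm 1.

We first bound the error after a cycle by the progress made during it. Fix $k$ and write $\sigma:=\sigma_k$, $X_i:=X^{k,i}$, $X:=X_n$ and $G_i:=\nabla f(X_i)$. Define

$$\delta:=\frac{\psi_\sigma(X_0)-\psi_\sigma(X)}{\sigma},\qquad\Gamma:=\sum_{i=1}^n\|G_i-G_{i-1}\|_F,\qquad T:=\sigma\,Tr(X^{-1}).$$

**Lemma 3.1.** *(a) We have $\sum_i\mathcal D(X_{i-1},X_i)\le\delta$. If $\nabla f$ is $\ell$-Lipschitz in the Frobenius norm, then $\Gamma^2\le2n\ell\sigma\delta$.*

*(b) If $\sqrt{n\delta}\le\lambda/(9R)$, then*

$$T\le\frac2\lambda\big(\Delta+2\sqrt nR\Gamma\big),\tag{3.1}$$

$$r_\sigma(X)\le\min\Big\{\sqrt nR\Gamma,\ \frac{R^2\Gamma^2}{\sigma}\Big\}+2R\Gamma\sqrt\delta+24n\delta RT.\tag{3.2}$$

*Proof.* Let $M_i:=G_i-\sigma X_i^{-1}$ and $M:=M_n$. Since $X_i\succ0$, only the bounds constrain the $i$-th subproblem locally. Hence

$$(M_i)_{j,i}\big(t-(X_i)_{j,i}\big)\ge0\qquad\text{for all }j\text{ and all }t\in[L_{j,i},U_{j,i}].\tag{3.3}$$

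In particular, $\langle M_i,X_{i-1}-X_i\rangle\ge0$, so

$$\psi_\sigma(X_{i-1})-\psi_\sigma(X_i)\ge\big[f(X_{i-1})-f(X_i)-\langle G_i,X_{i-1}-X_i\rangle\big]+\sigma\mathcal D(X_{i-1},X_i).$$

The bracket is nonnegative. If $\nabla f$ is $\ell$-Lipschitz, then $2\ell$ times the bracket is at least $\|G_i-G_{i-1}\|_F^2$ [9, Theorem 2.1.5]. Summing over $i$ and using the Cauchy–Schwarz inequality proves (a).

For (b), we first account for the overlap between rows. Define the nonsymmetric matrices

$$E_{j,i}:=(M-M_i)_{j,i},\qquad P_{j,i}:=(X-X_i)_{j,i}.$$

Entry $(j,i)$ changes only in steps $i$ and $j$. Thus $P_{j,i}=0$ for $j\le i$, and $P_{j,i}=(X_j-X_{j-1})_{j,i}$ for $j>i$. By (a) and (1.2), $\|P\|_F\le R\sqrt\delta$. Moreover, (3.3) for step $j$ gives $(M_j)_{j,i}P_{j,i}\le0$. For any $Y\in\mathcal X$, (3.3) for step $i$ therefore yields

$$(M_i)_{j,i}(X-Y)_{j,i}\le(M_i)_{j,i}P_{j,i}\le(M_i-M_j)_{j,i}P_{j,i}=(E_{i,j}-E_{j,i})P_{j,i}.$$

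Summing over $i$ and $j$, we obtain

$$\langle M,X-Y\rangle\le\langle E,X-Y\rangle+2R\sqrt\delta\,\|E\|_F.\tag{3.4}$$

Next we estimate $E$. Write $E=E'+\sigma E''$, where the $i$-th columns of $E'$ and $E''$ are those of $G_n-G_i$ and $X_i^{-1}-X^{-1}$. Then $E'=\sum_j(G_j-G_{j-1})\Pi_j$, where $\Pi_j$ projects onto the first $j-1$ coordinates. Hence $\|E'\|_F\le\Gamma$.

Let $s:=\sum_i\mathcal D(X_{i-1},X_i)^{1/2}$, so that $s\le\sqrt{n\delta}\le1/9$. Repeated use of Lemma 1.1 gives $(1-s)^2X\preceq X_i\preceq(1-s)^{-2}X$. Consequently,

$$\|X^{1/2}(X_i^{-1}-X^{-1})X^{1/2}\|\le(1-s)^{-2}-1\le\eta:=3\sqrt{n\delta}.$$

Applying this to the $i$-th column of $X^{-1/2}$ and summing the squares over $i$ shows that $\|X^{1/2}E''\|_F^2\le\eta^2Tr(X^{-1})$. In particular, $\sigma\|E''\|_F\le\eta T$. Thus (3.4) implies

$$\langle M,X-Y\rangle\le\Gamma\|X-Y\|_F+\eta\sqrt{\sigma T}\,\|X^{-1/2}(X-Y)\|_F+2R\sqrt\delta\,(\Gamma+\eta T).\tag{3.5}$$

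We use (3.5) twice. First take $Y=X^1$. By convexity and (2.1),

$$\lambda T\le\sigma\langle X^{-1},X^1\rangle=\langle M,X-X^1\rangle+\langle G_n,X^1-X\rangle+n\sigma\le\langle M,X-X^1\rangle+\Delta.$$

Since $\|X-X^1\|\le R$, inequality (3.5) gives

$$\lambda T\le\Delta+R\Gamma(\sqrt n+2\sqrt\delta)+\eta RT(1+2\sqrt\delta).$$

Here $\eta R\le\lambda/3$ and $\sqrt\delta\le1/9$, so the last term is at most $\lambda T/2$. This proves (3.1).

Now take $Y=X(\sigma)$ and $\mathcal D:=\mathcal D(Y,X)$. Convexity of $f$ gives $r_\sigma(X)\le\langle M,X-Y\rangle-\sigma\mathcal D$. By (1.2) and maximization over $\mathcal D\ge0$,

$$\Gamma\|X-Y\|_F-\frac{\sigma\mathcal D}2\le\frac{R^2\Gamma^2}\sigma,\qquad\eta\sqrt{\sigma T}\,\|X^{-1/2}(X-Y)\|_F-\frac{\sigma\mathcal D}2\le2\eta^2RT=18n\delta RT.$$

The first left-hand side is also at most $\sqrt nR\Gamma$. Finally, $2R\sqrt\delta\,\eta T\le6n\delta RT$. Substituting these bounds in (3.5) proves (3.2). □

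Our first theorem needs no Lipschitz condition.

**Theorem 3.2.** *Let Assumption 2.1 hold, let $\sum_k\sigma_k=\infty$, and put $\bar\sigma:=\lim_k\sigma_k\ge0$. Then $r_{\bar\sigma}(X^k)\to0$. In particular, if $\sigma_k\to0$, then $f(X^k)\to f^*$ and every limit point of the bounded sequence $\{X^k\}$ solves (1.1).*

*Proof.* Let $\delta_k$ be the value of $\delta$ in cycle $k$. Then

$$0\le\varphi_{\sigma_{k+1}}(X^{k+1})\le\varphi_{\sigma_k}(X^{k+1})=\varphi_{\sigma_k}(X^k)-\sigma_k\delta_k.$$

Hence $\varphi_{\sigma_k}(X^k)$ decreases to a limit $\bar\varphi$, and $\sum\sigma_k\delta_k<\infty$. It follows that $\delta_k\to0$ along a subsequence.

Along this subsequence, the row steps tend to zero by Lemma 3.1(a) and (1.2). The gradient of a differentiable convex function is uniformly continuous on compact sets, so $\Gamma\to0$. Therefore $T$ is bounded by (3.1), and $r_{\sigma_k}(X^{k+1})\to0$ by (3.2).

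For every positive definite $Y\in\mathcal X$, we have $\varphi_{\sigma_k}(X^{k+1})\le\varphi_{\sigma_k}(Y)+r_{\sigma_k}(X^{k+1})$. Thus $\bar\varphi\le\varphi_{\bar\sigma}(Y)$. Such $Y$ are dense in $\mathcal X$, and $\varphi_{\bar\sigma}(X^k)\le\varphi_{\sigma_k}(X^k)$. Hence $\varphi_{\bar\sigma}(X^k)$ tends to the infimum of $\varphi_{\bar\sigma}$ over $\mathcal X$. □

**Theorem 3.3.** *Let Assumption 2.1 hold and let $\nabla f$ be $\ell$-Lipschitz on $S^n$. Define*

$$H:=81n\Big(\frac{R^2}{\lambda^2}\Delta+\ell R^2\Big),\qquad\alpha_k:=H\Big(\frac1{\sigma_{k+1}}-\frac1{\sigma_k}\Big).$$

*1) For every $k$,*

$$r_{\sigma_k}(X^{k+1})\le\frac{r_{\sigma_k}(X^k)}{1+\sigma_k/H}.\tag{3.6}$$

*2) If $\alpha_k\le1/5$ for all $k$, then $f(X^k)-f^*\le4\Delta\sigma_k/\sigma_1$. In particular, the schedule $\alpha_k\equiv1/5$ gives*

$$f(X^k)-f^*\le\frac{20\Delta H}{\sigma_1k}.\tag{3.7}$$

*3) If $\sigma_k\to0$ and $\alpha_k\to0$, then $f(X^k)-f^*=O(\sigma_k)$ and $X^k-X(\sigma_k)\to0$. Every limit point has maximal rank among the solutions of (1.1). If $f$ is also semialgebraic, then $\{X^k\}$ converges.*

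*Proof.* 1) Since $\sigma\delta=r_\sigma(X_0)-r_\sigma(X)$, it suffices to show that $r_\sigma(X)\le H\delta$. If $\sqrt{n\delta}>\lambda/(9R)$, then $H\delta\ge\Delta$ and (2.2) applies.

Otherwise, put $Q:=H/(81n)$, so that $Q\ge\Delta+\ell R^2$. By Lemma 3.1(a) and $n\sigma\le\Delta$, we have $\sqrt n\,\Gamma\le\frac{\lambda}{9R}\sqrt{2\ell\Delta}$. Hence (3.1) gives

$$RT\le\frac{2R}\lambda\Delta+\frac{4\sqrt2}9\sqrt{\ell R^2\Delta}\le\frac73Q.$$

Similarly, $R^2\Gamma^2/\sigma\le2n\delta Q$ and $2R\Gamma\sqrt\delta\le2\delta\sqrt{2\ell R^2\Delta}\le2n\delta Q$. By (3.2), $r_\sigma(X)\le60n\delta Q\le H\delta$.

2) Let $u_k:=r_{\sigma_k}(X^k)/\sigma_k$ and $x_k:=\sigma_k/H\le1/81$. Then $\sigma_k/\sigma_{k+1}=1+\alpha_kx_k$ and $1-\sigma_{k+1}/\sigma_k\le\alpha_kx_k$. Whenever $\alpha_k\le1/5$, (2.3) and (3.6) yield

$$u_{k+1}\le(1+\alpha_kx_k)\Big(\frac{1+\alpha_kx_k}{1+x_k}u_k+2n\alpha_kx_k\Big)\le\Big(1-\frac{x_k}2\Big)u_k+\frac{x_k}2\cdot5n\alpha_k.\tag{3.8}$$

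Hence $u_k\le\max\{u_1,n\}\le\Delta/\sigma_1$, and (2.3) gives $r_0(X^k)\le2\sigma_k(u_k+n)\le4\Delta\sigma_k/\sigma_1$. If $\alpha_k\equiv1/5$, then $\sigma_1/\sigma_k=1+(k-1)\sigma_1/(5H)\ge k\sigma_1/(5H)$, which proves (3.7).

3) Now (3.8) holds for all large $k$, and $\sum x_k=\infty$ because $1/\sigma_k=O(k)$. Thus $u_k\to0$, and $r_0(X^k)=O(\sigma_k)$ by (2.3). Optimality of $X(\sigma_k)$ gives $\mathcal D(X^k,X(\sigma_k))\le u_k$, so $X^k-X(\sigma_k)\to0$ by (1.2).

The remaining claims are standard properties of the central path. For any solution $X^*$, optimality of $X(\sigma)$ gives

$$\sigma\langle X(\sigma)^{-1},X^*\rangle\le n\sigma+\langle\nabla f(X(\sigma)),X^*-X(\sigma)\rangle\le n\sigma.$$

Hence $X^*\preceq nX(\sigma)$, which proves the claim about rank. If $f$ is semialgebraic, then so is the bounded curve $X(\sigma)$, since it is defined by a variational inequality with semialgebraic data. It therefore has a limit as $\sigma\to0$. □

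Part 3) applies to $\sigma_k=\sigma_1k^{-p}$ for any $0<p<1$, a schedule that requires no knowledge of $H$. Ding and Yang [3] recently obtained selection of maximally complementary solutions for a different first-order method.

### 3.1. Sharpness.

Two problems with $n=2$ and linear objectives show the limits of Algorithm 1.

**Proposition 3.4.** *(a) Consider $\min\{Tr(X)\mid X_{1,2}=1,\ X\succeq0\}$. If $\sum\sigma_k<\infty$, then $f(X^k)\to f^*$ for at most one value of $X^1_{2,2}$. If $\sigma_k\equiv\sigma$ and $X^1_{2,2}\ne X(\sigma)_{2,2}$, then $X^k_{2,2}$ converges linearly with asymptotic factor $1-2\sigma+O(\sigma^2)$.*

*(b) Given $m\ge1$, let $\rho:=1-1/(8m)$ and consider*

$$\min\{X_{1,1}+X_{2,2}-2\rho X_{1,2}\mid X_{1,1}\le1,\ X_{2,2}\le1,\ X\succeq0\},\qquad X^1=I.$$

*For any positive parameters $\sigma_1,\dots,\sigma_m$, monotone or not, $f(X^{m+1})-f^*\ge1/(8m)$.*

*Proof.* (a) The unique solution has $X_{1,1}=X_{2,2}=1$. A row step sets one diagonal entry to $\sigma_k$ plus the reciprocal of the other. Hence $y_k:=X^k_{2,2}$ satisfies

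$$y_{k+1}=\sigma_k+\frac{y_k}{1+\sigma_ky_k}.$$

For two runs $\{y_k\}$ and $\{y'_k\}$, we get

$$|y_{k+1}-y'_{k+1}|=\frac{|y_k-y'_k|}{(1+\sigma_ky_k)(1+\sigma_ky'_k)}.$$

Both runs are bounded. If $\sum\sigma_k<\infty$ and $y_1\ne y'_1$, their distance therefore stays bounded away from zero, so they cannot both tend to $1$. For constant $\sigma$, take $y'_k\equiv X(\sigma)_{2,2}$. This is the positive root of $y=\sigma+1/y$ and equals $1+O(\sigma)$.

(b) Here $f(X)\ge(1-\rho)Tr(X)$ and $f^*=0$. Let $B\le1$ be the diagonal entry that is held fixed in a step. Without the upper bound, the step would give the off-diagonal entry $\rho B$ and the diagonal entry $\rho^2B+\sigma_k$. By convexity, the new diagonal entry is thus $\min\{1,\rho^2B+\sigma_k\}\ge\rho^2B$. After $m$ cycles, both diagonal entries are at least $\rho^{4m}\ge1/2$. Hence $f(X^{m+1})\ge1-\rho$. □

By (a), the divergence condition in Theorem 3.2 is necessary and the order of $\sigma_k$ in (3.6) is exact. In (b) we may take $\sigma_1=1$, $R=2$, $\lambda=1$, $\ell=0$ and $\Delta=6$ for every $m$. So no schedule improves the order of (3.7) uniformly over problems with these constants.

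### 3.2. Application to SDPs with general linear constraints.

Consider $p^*:=\min\{\langle C,X\rangle\mid\mathcal A(X)=b,\ X\succeq0\}$. Such constraints are moved into the objective in [14, section 4]. We use a quadratic penalty.

**Corollary 3.5.** *Suppose that this SDP has a primal-dual optimal pair $(X^*,\pi^*)$ with zero duality gap, and that $\omega>0$ bounds the diagonal of $X^*$. For $0<\epsilon\le1$, apply Algorithm 1 to*

$$f(X):=\langle C,X\rangle+\frac1{2\epsilon}\|\mathcal A(X)-b\|^2$$

*with the bounds $X_{i,i}\le\omega$, $X^1=\omega I$, $\sigma_1=1/\epsilon$ and $\alpha_k\equiv1/5$. With a suitable $\Delta=O(1/\epsilon)$, after $O(\epsilon^{-2})$ cycles both $\|\mathcal A(X^k)-b\|$ and $|\langle C,X^k\rangle-p^*|$ are $O(\epsilon)$. The constants depend only on the data, $\omega$ and $\|\pi^*\|$.*

*Proof.* We may take $R=n\omega$ and $\lambda=\omega$, with $\ell$, $\Delta$ and $H$ of order $1/\epsilon$. By (3.7), $f(X^k)\le f^*+\epsilon\le p^*+\epsilon$ after $O(\epsilon^{-2})$ cycles. Let $t:=\|\mathcal A(X^k)-b\|$. Dual feasibility gives $\langle C,X^k\rangle-p^*\ge-\|\pi^*\|t$. Thus $t^2/(2\epsilon)\le\epsilon+\|\pi^*\|t$, so $t\le2(1+\|\pi^*\|)\epsilon$. Finally, $-\|\pi^*\|t\le\langle C,X^k\rangle-p^*\le\epsilon$. □

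## 4. The RBR method with a prescribed Schur complement.

We now turn to the maxcut SDP relaxation

$$p^*:=\min\{\langle C,X\rangle\mid X_{i,i}=1\ (i=1,\dots,n),\ X\succeq0\}.\tag{4.1}$$

With constant $\nu_k$, the following is Algorithm 2 of [14] without its stopping test.

> **Algorithm 2: The RBR method for problem (4.1)**
>
> Choose a feasible $X$ and $1/2\ge\nu_1\ge\nu_2\ge\cdots>0$.
>
> For $k=1,2,\dots$, record $X^k:=X$, and for $i=1,\dots,n$:
>
> 1. Compute $x:=X_{i^c,i^c}C_{i^c,i}$ and $\gamma:=x^\top C_{i^c,i}$.
> 2. Set $X_{i^c,i}:=-\sqrt{(1-\nu_k)/\gamma}\,x$ if $\gamma>0$, and $X_{i^c,i}:=0$ otherwise. Set $X_{i,i^c}:=X_{i^c,i}^\top$.

The objective need not decrease, and the steps do not minimize a common barrier function. We therefore need a different argument. It shows that the component of size $\sqrt{\nu_k}$ created by each step is amplified exponentially if the method lingers away from the optimum.

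The diagonal of $C$ only shifts the objective. A zero row of $C$ affects neither the objective nor the remaining principal submatrix of $X$. So we assume that $C$ has zero diagonal and no zero row. We write $r(X):=\langle C,X\rangle-p^*$ and $r_k:=r(X^k)$. The letter $K$ denotes positive constants that depend only on $C$ and may change from line to line.

### 4.1. Interpretation as a Gauss-Seidel iteration.

Write $X=VV^\top$, where the rows $v_i$ of $V$ are unit vectors in an infinite-dimensional Hilbert space. Let $g_i:=\sum_jC_{i,j}v_j$ at the time when row $i$ is updated, so that $\gamma=\|g_i\|^2$. Let $z_i$ be a unit vector orthogonal to all vectors used so far. If $g_i\ne0$, the step is realized by

$$v_i^+=-\frac{g_i}{d_i}+\sqrt{\nu_k}\,z_i,\qquad d_i:=\frac{\|g_i\|}{\sqrt{1-\nu_k}}\le K.\tag{4.2}$$

If $g_i=0$, it is realized by $v_i^+=z_i$.

Let $k\ge2$. Among the indices $j$ with $C_{i,j}\ne0$, take the one updated most recently, and let $z$ be the new direction introduced in that update. That update came after the previous update of $v_i$. Hence $z$ is orthogonal to $v_i$ and to all other vectors occurring in $g_i$. It follows that $|\langle g_i,z\rangle|\ge c_0\sqrt{\nu_k}$, where $c_0$ is the least modulus of a nonzero entry of $C$. Thus $g_i\ne0$. Taking the component of $v_i^+-v_i$ along $z$ gives

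$$d_i\|v_i^+-v_i\|^2\ge c_0^2\nu_k/d_i.\tag{4.3}$$

By (4.2), the step lowers the objective by $2\langle g_i,v_i-v_i^+\rangle=d_i(\|v_i^+-v_i\|^2-2\nu_k)$. Let $D_k:=\operatorname{diag}(d_1,\dots,d_n)$ and $q_k:=\sum_id_i\|v_i^+-v_i\|^2$ in cycle $k$. Then

$$r_k-r_{k+1}=q_k-2\nu_kTr(D_k).\tag{4.4}$$

Let $N$ be the strictly lower triangular part of $C$, and let $Z_k$ have rows $z_i$. Then (4.2) reads

$$(D_k+N)V^{k+1}=-N^\top V^k+\sqrt{\nu_k}\,D_kZ_k.\tag{4.5}$$

With $A(D):=-(D+N)^{-1}N^\top$ and $B_k:=(D_k+N)^{-1}D_k$, we obtain

$$X^{k+1}=A(D_k)X^kA(D_k)^\top+\nu_kB_kB_k^\top.\tag{4.6}$$

Here $A(D)$ is the Gauss-Seidel matrix of $C+D$. For $\nu_k=0$, (4.5) is the recursion used in [13]. With the last term included, it has the form familiar from Gibbs sampling of Gaussians [5].

Call a cycle $k\ge2$ *slow* if $r_k-r_{k+1}\le\nu_k$. For a slow cycle, (4.4) gives $q_k\le K\nu_k$. By (4.3), all $d_i$ are then at least a constant $d_0>0$, and hence $\|V^{k+1}-V^k\|_F\le K\sqrt{\nu_k}$. By (4.5), $(C+D_k)V^k=(D_k+N)(V^k-V^{k+1})+\sqrt{\nu_k}D_kZ_k$. So every slow cycle satisfies

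$$D_k\succeq d_0I,\qquad\|(C+D_k)V^k\|_F^2\le K\nu_k.\tag{4.7}$$

### 4.2. Global convergence.

A solution $X^*$ of (4.1) is *strictly complementary* if there is a diagonal $D^*$ such that $S^*:=C+D^*$ satisfies $S^*\succeq0$, $S^*X^*=0$ and $S^*+X^*\succ0$.

**Lemma 4.1.** *There are $\epsilon_0>0$ and $\beta\in(1/2,1]$ such that*

$$r(X)\le K\|(C+D)V\|_F^{2\beta}$$

*for all diagonal $D$ and all feasible $X=VV^\top$ with $r(X)\le\epsilon_0$. If (4.1) has a unique solution and it is strictly complementary, we may take $\beta=1$.*

*Proof.* Let $S:=C+D$. Since $\|SV\|_F^2=Tr(SXS)$, we may assume that $V$ is $n\times n$. On the manifold of such matrices with unit rows, the gradient of $F(V):=\langle C,VV^\top\rangle$ is the tangential projection of $2SV$. Theorem 1.2 gives the first claim with $\beta=1/(2\vartheta)$.

For the second claim, let $\Pi$ be the orthogonal projector onto $\ker S^*$, which is the range of $X^*$. Since $r:=r(X)=\langle S^*,X\rangle$, both $\|V-\Pi V\|_F$ and $\|S^*V\|_F$ are at most $K\sqrt r$. Hence the diagonal of $\Pi X\Pi-X^*$ has norm at most $K\sqrt r$. No nonzero symmetric $Y=\Pi Y\Pi$ has zero diagonal, since otherwise $X^*+tY$ would be another solution for small $t$. Therefore $\|\Pi X\Pi-X^*\|_F\le K\sqrt r$.

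Write $\Pi V=(\Pi X\Pi)^{1/2}O$ with $O$ orthogonal, and set $V^*:=(X^*)^{1/2}O$. Since $X^*$ is positive definite on the range of $\Pi$, we get $\|V-V^*\|_F\le K\sqrt r$. The rows of $V$ and $V^*$ are unit vectors and $S^*V^*=0$, so

$$\langle SV,V-V^*\rangle=r+\tfrac12\sum_i(D-D^*)_{i,i}\|v_i-v_i^*\|^2.$$

Also, $\|D-D^*\|_F=\|(S-S^*)V\|_F\le\|SV\|_F+K\sqrt r$. Thus $r\le K\sqrt r\,\|SV\|_F+Kr(\|SV\|_F+\sqrt r)$. For small $r$ this gives $r\le K\|SV\|_F^2$. □

The instability of the Gauss-Seidel iteration for indefinite matrices is classical [11] and is also used in [13]. We need a version that tolerates changes in $D$.

**Lemma 4.2.** *Let $\mathcal K$ be a compact set of positive definite diagonal matrices $D$ with $C+D\not\succeq0$. There are $\zeta,c>0$ and $\rho>1$ such that*

$$\|A(D^{(m)})\cdots A(D^{(1)})\|\ge c\rho^m$$

*whenever the diagonal matrices $D^{(1)},\dots,D^{(m)}$ all lie within $\zeta$ of one $D\in\mathcal K$.*

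*Proof.* Fix $D\in\mathcal K$ and put $S:=C+D$, $A:=A(D)$ and $u(w):=-w^\top Sw$. The vector $h:=Aw-w$ satisfies $(D+N)h=-Sw$. Hence, for some $c_1,c_2>0$,

$$u(Aw)-u(w)=h^\top Dh\ge c_1\|Sw\|^2\ge c_2u(w).$$

Since $u$ takes positive values, $A$ has spectral radius greater than one.

Split $w=x+y$ along the invariant subspaces of $A$ for the eigenvalues of modulus greater than one and at most one. In suitable norms, $|Ax|\ge a|x|$ and $|Ay|\le a'|y|$ with $a>a'>1$. Put $|w|:=\max\{|x|,|y|\}$. Any matrix within $(a-a')/2$ of $A$ in the induced norm maps the cone $\{|y|\le|x|\}$ into itself and expands it by at least $(a+a')/2$. This proves the bound on a neighborhood of $D$. A finite cover of $\mathcal K$ makes the constants uniform. □

**Lemma 4.3.** *There is a $\nu_0>0$, depending only on $C$, with the following property. If $k\ge2$, $\nu_k\le\nu_0$ and $r_k>\epsilon_0$, then $r_{k+m}<r_k-m\nu_k$ for some $m\ge1$.*

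*Proof.* Let $\nu:=\nu_k$ and $\tau:=\lceil\nu^{-1/4}\rceil$. Suppose that $r_{k+m}\ge r_k-m\nu$ for $m=1,\dots,\tau$. Then cycle $k$ is slow, and (4.4) gives

$$q_k+\cdots+q_{k+\tau-1}\le K\tau\nu.\tag{4.8}$$

We claim that, for small $\nu$,

$$D_l\succeq\tfrac12d_0I,\qquad\|D_l-D_k\|\le K\nu^{1/4}\qquad(k\le l<k+\tau).\tag{4.9}$$

This holds for $l=k$ by (4.7), and we proceed by induction over the subsequent row steps. Suppose that all earlier steps in these cycles had $d_i\ge d_0/2$. By (4.8) and the Cauchy–Schwarz inequality, their total length $\sum\|v_i^+-v_i\|$ is at most $(n\tau\cdot2K\tau\nu/d_0)^{1/2}=O(\nu^{1/4})$. So the current $g_i$ is within $K\nu^{1/4}$ of its value in cycle $k$. The same is true of $d_i$ by (4.2), since $0<\nu_l\le\nu$. The constant does not depend on the step. Hence the current $d_i$ is at least $d_0/2$ for small $\nu$, and (4.9) follows.

Let $X^*$ solve (4.1). Since $X^k-X^*$ has zero diagonal, (4.7) gives

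$$\epsilon_0<r_k=\langle C+D_k,X^k-X^*\rangle\le K\sqrt\nu-n\lambda_{\min}(C+D_k).$$

For small $\nu$, therefore, $D_k$ belongs to the compact set of diagonal matrices

$$\mathcal K:=\{D\mid d_0I\preceq D\preceq KI,\ \lambda_{\min}(C+D)\le-\epsilon_0/(2n)\},$$

which depends only on $C$. By (4.9) and Lemma 4.2, the product $\Phi:=A(D_{k+\tau-1})\cdots A(D_{k+1})$ has norm at least $c\rho^{\tau-1}$.

By (4.6), $X^{k+\tau}\succeq\nu\Phi B_kB_k^\top\Phi^\top$. Moreover, $\|B_k^{-1}\|=\|I+D_k^{-1}N\|\le K$. Thus

$$n\ge\|X^{k+\tau}\|\ge\nu\rho^{2(\tau-1)}/K.$$

Since $\tau\ge\nu^{-1/4}$, this is impossible for small $\nu$. □

**Theorem 4.4.** *For every $C\in S^n$ there are $K>0$ and $\beta\in(1/2,1]$ such that every run of Algorithm 2 satisfies*

$$\langle C,X^k\rangle-p^*\le K\nu_j^\beta\qquad\text{whenever }j<k\text{ and }\nu_j+\cdots+\nu_{k-1}\ge K.\tag{4.10}$$

*In particular, for constant $\nu$ the error is at most $K\nu^\beta$ for all $k\ge1+K/\nu$. If $\nu_k\to0$ and $\sum\nu_k=\infty$, the error tends to zero. If (4.1) has a unique solution and it is strictly complementary, then $\beta=1$ is admissible.*

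*Proof.* By (4.7) and Lemma 4.1, a slow cycle $l$ with $r_l\le\epsilon_0$ has $r_l\le K_1\nu_l^\beta$. By (4.4), $r_{l+1}\le r_l+K_2\nu_l$ for all $l\ge2$. Decrease $\nu_0$ so that $K_1\nu_0^\beta+K_2\nu_0\le\epsilon_0$. Let $r_{\max}$ be the maximum of $r$ on the feasible set.

First let $j\ge2$ and $\nu_j\le\nu_0$, and put $\bar r:=K_1\nu_j^\beta$. If $l\ge j$ and $r_l>\bar r$, then for some $m\ge1$,

$$r_{l+m}<r_l-m\nu_l\le r_l-(\nu_l+\cdots+\nu_{l+m-1}).\tag{4.11}$$

For $r_l>\epsilon_0$ this is Lemma 4.3. For $r_l\le\epsilon_0$, cycle $l$ is not slow, and we may take $m=1$.

Start at $l=j$ and apply (4.11) as long as $r_l>\bar r$. Each index $l$ reached in this way satisfies $\nu_j+\cdots+\nu_{l-1}\le r_{\max}$. Hence, if $\nu_j+\cdots+\nu_{k-1}>r_{\max}$, the process stops at some $l<k$ with $r_l\le\bar r$.

From then on, the error never exceeds $\bar r+K_2\nu_j\le\epsilon_0$. Indeed, a cycle that starts at or below $\bar r$ adds at most $K_2\nu_j$. A cycle that starts in $(\bar r,\epsilon_0]$ is not slow and so lowers the error. This proves (4.10) in the present case.

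If $\nu_j>\nu_0$, then (4.10) holds for any $K\ge r_{\max}/\nu_0^\beta$. The case $j=1$ follows from the case $j=2$ after increasing $K$ by one. □

The exponent cannot exceed one. For $n=2$ and $C_{1,2}=1$, every cycle ends with the error $2(1-\sqrt{1-\nu})\ge\nu$.

## 5. Conclusion.

Under Assumption 2.1, the RBR method needs only one cycle for each value of the barrier parameter. Among nonincreasing null schedules, it solves every problem (1.1) exactly when the parameters have a divergent sum. For Lipschitz gradients, its best worst-case rate is of order $1/k$. On the maxcut SDP relaxation, a small positive Schur complement leads to a nearly optimal value from every feasible starting point. This includes the rank-one points at which the method with $\nu=0$ stalls.

These results concern the RBR method with exactly solved row subproblems, and we do not claim that it outperforms other SDP algorithms. We have not optimized the dependence of $H$ on $n$, and the constants in Theorem 4.4 are not explicit. We do not know whether $\beta=1$ holds for every cost matrix, or whether the condition $\sum\nu_k=\infty$ can be dropped for problem (4.1).

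## REFERENCES

[1] A. Beck and L. Tetruashvili, *On the convergence of block coordinate descent type methods*, SIAM J. Optim., 23 (2013), pp. 2037–2060.

[2] F. E. Curtis, V. Kungurtsev, D. P. Robinson, and Q. Wang, *A stochastic-gradient-based interior-point algorithm for solving smooth bound-constrained optimization problems*, arXiv:2304.14907, 2023.

[3] L. Ding and J. Yang, *A triangular log-det PDHG for semidefinite programming: complementarity selection and global linear convergence*, arXiv:2611.03638, 2026.

[4] M. A. Erdogdu, A. Ozdaglar, P. A. Parrilo, and N. D. Vanli, *Convergence rate of block-coordinate maximization Burer-Monteiro method for solving large SDPs*, arXiv:1807.04428, 2018.

[5] J. Goodman and A. D. Sokal, *Multigrid Monte Carlo method. Conceptual foundations*, Phys. Rev. D, 40 (1989), pp. 2035–2071.

[6] S. Łojasiewicz, *Ensembles semi-analytiques*, IHES notes, 1965.

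[7] Z. Lu, *Randomized block proximal damped Newton method for composite self-concordant minimization*, arXiv:1607.00101, 2016.

[8] Z. Q. Luo and P. Tseng, *On the convergence of the coordinate descent method for convex differentiable minimization*, J. Optim. Theory Appl., 72 (1992), pp. 7–35.

[9] Y. Nesterov, *Introductory lectures on convex optimization*, Kluwer, Boston, 2004.

[10] Y. Nesterov and A. Nemirovskii, *Interior-point polynomial algorithms in convex programming*, SIAM, Philadelphia, 1994.

[11] A. M. Ostrowski, *On the linear iteration procedures for symmetric matrices*, Rend. Mat. e Appl., 14 (1954), pp. 140–163.

[12] I. Waldspurger, A. d'Aspremont, and S. Mallat, *Phase recovery, MaxCut and complex semidefinite programming*, Math. Program., 149 (2015), pp. 47–81.

[13] P.-W. Wang, W.-C. Chang, and J. Z. Kolter, *The Mixing method: low-rank coordinate descent for semidefinite programming with diagonal constraints*, arXiv:1706.00476, 2017.

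[14] Z. Wen, D. Goldfarb, S. Ma, and K. Scheinberg, *Row by row methods for semidefinite programming*, tech. rep., Department of IEOR, Columbia University, 2009.

[15] Z. Wen, D. Goldfarb, and K. Scheinberg, *Block coordinate descent methods for semidefinite programming*, in Handbook on Semidefinite, Conic and Polynomial Optimization, Springer, 2012, pp. 533–564.
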